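# On the Hardness of Reoptimizing Multi-Class Classifiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trained multi-class classifier can be adapted to new conditions by multiplying its confidence in each class by a weight. Deng, Bourke, Scott, Schapire and Vinodchandran proved that the decision version of choosing the best weights is NP-complete. We give a much shorter proof of their theorem. Take the adjacency matrix of a graph, put ones on the diagonal, and read row $i$ as the confidences of an example of class $i$. The least achievable number of errors is then the size of a minimum vertex cover. We also prove in full that weights of polynomial length suffice. The same argument recovers the companion result that the problem is solvable in polynomial time for a constant number of classes.

**Keywords:** classifier reoptimization, multi-class classification, NP-completeness, vertex cover.

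## 1 Introduction

We consider how hard it is to tune a fixed classifier by rescaling its outputs. There are $n\ge 2$ classes and $m$ examples. Example $i$ has a true label $y_i$, and the classifier has confidence $f_{ij}\ge 0$ that it belongs to class $j$. Predicting $k$ when the truth is $j$ costs $c(j,k)\ge0$. The goal is to choose nonnegative weights $\vec w=(w_1,\ldots,w_n)$ with the smallest total cost

$$\sum_{i=1}^m c\Big(y_i,\ \operatorname*{argmax}_{1\le j\le n}\{w_jf_{ij}\}\Big). \tag{1}$$

With two classes only the ratio of the weights matters, and a scan over thresholds finds the optimum. When the number of classes is part of the input, Deng et al. (2006, Theorem 1) showed that the decision problem is NP-complete even if every error has unit cost. They call this problem Reweight.

We reprove their theorem using one observation. Suppose that an example of class $i$ and an example of class $j$ each give equal confidence to classes $i$ and $j$. Then no weights get both right, because the first needs $w_i>w_j$ and the second needs $w_j>w_i$. A single example can take part in any number of such conflicts, so we can represent a graph with one example per vertex. The only complexity result the proof uses is the NP-completeness of Vertex Cover.

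Section 2 compares this argument with earlier ones, and Section 3 contains the proof. Section 4 treats a constant number of classes, and Section 5 concludes.

## 2 Related Work

Lachiche and Flach (2003) posed the minimization of (1) as a multi-class analogue of choosing a point on an ROC curve. They proposed a hill-climbing heuristic and suspected that exact optimization is hard. Deng et al. (2006) confirmed this, and later work such as that of Wang and Tang (2012) cites the journal version (Bourke et al., 2008) for the result. Our comparisons refer to the 2006 report.

The reduction of Deng et al. starts from minimum satisfiability with two literals per clause. It introduces a reference weight and two weights per variable, and imposes four families of inequalities, three of which are replicated to give them priority. An analysis of numerical intervals then shows that every good weight vector is close to the encoding of a truth assignment. Our reduction has no auxiliary weights or replication. It also needs no rounding, because the errors of *every* weight vector already form a vertex cover.

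Reweight is related to finding a largest feasible subsystem of linear inequalities (Amaldi & Kann, 1995), and in particular of difference constraints (Dabrowski et al., 2022). It is well known that violating as few constraints of the form $w_j<w_k$ as possible is the Feedback Arc Set problem; see, for example, Osipov et al. (2024). Deng et al. observed that an example with two nonzero confidences encodes one such inequality. Together these facts give another hardness proof, the closest alternative we know, although we have not seen it written out for Reweight. That route passes between acyclic subgraphs and weights by topological sorting, and the hardness of Feedback Arc Set is itself obtained from Vertex Cover by a vertex-splitting construction (Karp, 1972). Letting one example encode a whole neighborhood removes both steps.

Two ingredients of our proof are standard. The strict local maxima of a function on the vertices of a graph form an independent set, a fact used, for instance, in the algorithm of Luby (1986). Our bound on the size of the weights is the usual argument about basic solutions of linear programs (Schrijver, 1986). We write it out because the report of Deng et al. asserts such a bound without deriving it. What we contribute is the direct reduction.

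## 3 Hardness

We use the decision problem of Deng et al. (2006). As usual in a statement about NP, input numbers are rationals written in binary. The weights may be arbitrary nonnegative reals.

**Definition 1.** Problem **Reweight** (Deng et al., 2006)
*Given:* a nonnegative $m\times n$ matrix $(f_{ij})$, labels $y_1,\ldots,y_m\in\{1,\ldots,n\}$, and an integer $K$.
*Question:* is there a vector $\vec w\ge \vec 0$ that makes at most $K$ errors? Here example $i$ is *correct* if

$$w_{y_i}f_{iy_i}>w_jf_{ij}\quad\text{for all } j\ne y_i, \tag{2}$$

and is an *error* otherwise.

We reduce from the following problem, which Karp (1972) proved NP-complete.

**Definition 2.** Problem **Vertex Cover**
*Given:* a simple undirected graph $G$ on vertices $1,\ldots,n$, with $n\ge2$, and an integer $K$.
*Question:* is there a set of at most $K$ vertices that contains an endpoint of every edge?

**Theorem 1** (Deng et al., 2006). Reweight *is* NP*-complete.*

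*Proof.* **Membership in NP.** Multiplying by a common denominator, we may assume that the $f_{ij}$ are integers bounded by some $M\ge1$ of polynomial bit length. Suppose $\vec w$ makes at most $K$ errors, and let $T$ be its set of correct examples. A large enough multiple of $\vec w$ solves the system

$$v_{y_i}f_{iy_i}-v_jf_{ij}\ge1\quad(i\in T,\ j\ne y_i),\qquad v_k\ge0\quad(1\le k\le n). \tag{3}$$

Choose a solution $\vec v$ at which as many of these inequalities as possible are tight. Their coefficient rows have rank $n$. Otherwise some $\vec d\ne\vec0$ is orthogonal to all of them, and after a change of sign it has a negative coordinate. Moving from $\vec v$ in direction $\vec d$ keeps the tight inequalities tight and eventually violates nonnegativity. The last feasible point on this ray therefore has an additional tight inequality, a contradiction.

Thus $A\vec v=\vec b$, where $\vec b\in\{0,1\}^n$ and $A$ is a nonsingular $n\times n$ integer matrix with entries in $[-M,M]$. By Cramer's rule, $|\det A|\,\vec v$ has integer entries between $0$ and $n!\,M^n$. This vector satisfies (2) for all $i\in T$. It is a certificate of polynomial length, which we verify by counting its errors.

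**Reduction.** Given an instance $(G,K)$ of Vertex Cover, keep the same $K$ and set

$$m=n,\qquad y_i=i,\qquad f_{ij}=\begin{cases}1&\text{if $j=i$ or $j$ is a neighbor of $i$,}\\0&\text{otherwise.}\end{cases}$$

This takes polynomial time. By (2), example $i$ is correct exactly when $w_i$ is positive and exceeds the weight of every neighbor of $i$.

If $G$ has a vertex cover of size at most $K$, give its vertices weight $0$ and all others weight $1$. A vertex outside the cover has all of its neighbors in the cover, so its example is correct. Hence there are at most $K$ errors.

Conversely, suppose $\vec w$ makes at most $K$ errors. The endpoints of an edge $\{i,j\}$ cannot both be correct, since that would give $w_i>w_j>w_i$. Hence the errors form a vertex cover of size at most $K$. □

The proof is complete. We note two further properties of the reduction.

**Remark 1.** Hardness does not depend on zero confidences, zero weights, or counting ties as errors. Add $1$ to every $f_{ij}$ above, and use weight $2$ on the cover and $3$ elsewhere. An example outside the cover then scores $6$ for its own class and at most $4$ for any other. For the converse, take any weights and any edge $\{i,j\}$. Examples $i$ and $j$ both score $2w_i$ for class $i$ and $2w_j$ for class $j$. They cannot both be classified correctly, even if ties go to the class of smallest index. So minimizing (1) under this tie-breaking rule is NP-hard with unit costs and confidences in $\{1,2\}$.

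**Remark 2.** In our instances the largest possible number of correct examples equals the size of a maximum independent set of $G$. For each fixed $\epsilon>0$, that size is NP-hard to approximate within a factor $n^{1-\epsilon}$ (Zuckerman, 2007, stated there for cliques). Since $m=n$, the best achievable accuracy is NP-hard to approximate within a factor $m^{1-\epsilon}$.

## 4 Constant-Class Algorithm

Deng et al. (2006) also minimize (1) in polynomial time for constant $n$, by enumerating intervals for all ratios $w_j/w_k$ and solving a linear program for each choice. The membership argument above gives this result directly. We allow arbitrary nonnegative rational costs and break ties toward the smallest index.

The objective takes finitely many values, so an optimal vector exists. Let $p_i$ be its prediction on example $i$. A large enough multiple of it solves

$$v_{p_i}f_{ip_i}-v_jf_{ij}\ \ge\ \begin{cases}1&\text{if } j<p_i\\ 0&\text{if } j>p_i\end{cases}\quad(1\le i\le m),\qquad \vec v\ge\vec0. \tag{4}$$

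Every solution of (4) makes the same predictions and is therefore optimal. The rank argument of Section 3 applies to any feasible finite system of weak linear inequalities that includes $\vec v\ge\vec0$. Hence some optimal vector is the unique solution of $n$ equations from the list

$$v_k=0,\qquad v_kf_{ik}-v_jf_{ij}=b,$$

where $i$ ranges over examples, $j\ne k$ over classes, and $b$ over $\{0,1\}$.

The list has at most $2mn^2$ equations. The algorithm tries each choice of $n$ of them, keeps the solution if it is unique and nonnegative, and returns a kept solution of least cost. For constant $n$ there are $O(m^n)$ choices. Each takes $O(m)$ arithmetic operations, on numbers of polynomial length, to solve and evaluate. This proves the following.

**Theorem 2** (Deng et al., 2006). *For each fixed number of classes, a weight vector minimizing* (1) *can be computed in polynomial time.*

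## 5 Conclusions and Future Work

Vertex Cover is the special case of Reweight in which example $i$ has label $i$ and the confidence matrix is a symmetric $0/1$ matrix with unit diagonal. Reoptimization is therefore hard with a single example per class and only two confidence values. One argument about basic solutions gives both membership in NP and a constant-class algorithm. Our hard instances make each example equally confident in several classes, and it would be useful to know which realistic assumptions on the confidences allow faster exact algorithms.

## References

Amaldi, E., & Kann, V. (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, *147*, 181–210.

Bourke, C., Deng, K., Scott, S. D., Schapire, R. E., & Vinodchandran, N. V. (2008). On reoptimizing multi-class classifiers. *Machine Learning*, *71*, 219–242.

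Dabrowski, K. K., Jonsson, P., Ordyniak, S., & Osipov, G. (2022). Resolving inconsistencies in simple temporal problems: A parameterized approach. *Proceedings of the 36th AAAI Conference on Artificial Intelligence* (pp. 3724–3732).

Deng, K., Bourke, C., Scott, S. D., Schapire, R. E., & Vinodchandran, N. V. (2006). *On reoptimizing multi-class classifiers* (Technical Report TR-UNL-CSE-2006-0017). University of Nebraska.

Karp, R. M. (1972). Reducibility among combinatorial problems. In R. E. Miller & J. W. Thatcher (Eds.), *Complexity of computer computations* (pp. 85–103). Plenum.

Lachiche, N., & Flach, P. (2003). Improving accuracy and cost of two-class and multi-class probabilistic classifiers using ROC curves. *Proceedings of the 20th International Conference on Machine Learning* (pp. 416–423).

Luby, M. (1986). A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, *15*, 1036–1053.

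Osipov, G., Pilipczuk, M., & Wahlström, M. (2024). Parameterized complexity of MinCSP over the point algebra. *Proceedings of the 32nd European Symposium on Algorithms* (LIPIcs 308, Article 93).

Schrijver, A. (1986). *Theory of linear and integer programming*. Wiley.

Wang, R., & Tang, K. (2012). An empirical study of MAUC in multi-class problems with uncertain cost matrices. arXiv:1209.1800.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, *3*, 103–128.
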